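# Adaptivity Saves Communication: The Bit Complexity of Coordinate-wise Smooth Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication is a major cost of distributed training, and large models are usually trained with coordinate-wise adaptive methods. Existing theory shows that such methods can tolerate two-way compression. We show that adaptivity can also be used to *reduce* communication, and we determine by how much. Suppose that coordinate $j$ has smoothness $L_j$ and gradient variance $\sigma_j^2$, and that the initial gap is $\Delta$. Up to logarithmic factors and lower-order terms, $n$ workers can find a point with $\mathbb E\|\nabla f\|_1\le\epsilon$ using

$$\frac{\Delta\big(\sum_j\sqrt{L_j}\big)^2}{\epsilon^2}\ \text{ bits in each direction, in }\ \frac{\Delta\sum_jL_j}{\epsilon^2}+\frac{\Delta\big(\sum_jL_j^{1/3}\sigma_j^{2/3}\big)^3}{n\epsilon^4}\ \text{ rounds.}$$

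One algorithm attains both bounds without knowing any $L_j$ or $\sigma_j$. It uses batch size one and allows arbitrary data heterogeneity. When the coordinates come in groups of polylogarithmic size with common parameters, both bounds are optimal among all randomized protocols, even those with an unlimited uplink.

## 1 Introduction

Large models are trained by many workers that exchange gradients and updates with a server. These vectors have as many entries as the model has parameters, so they are often compressed. For stochastic gradient descent, error feedback (Seide et al., 2014; Karimireddy et al., 2019) and the compression of gradient differences (Mishchenko et al., 2019; Richtárik et al., 2021) keep the resulting error under control.

Adaptive methods are harder to compress. They learn the scale of each coordinate from a variance term, which is quadratic in the aggregated gradient and is therefore distorted by compression. 1-bit Adam (Tang et al., 2021) freezes this term. Wang, Lin and Chen (2022) keep it active in CD-Adam, which compresses in both directions and has the same order of iteration complexity in $\epsilon$ as uncompressed AMSGrad. Their theorem needs bounded gradients and batches that grow with the accuracy, and its bound deteriorates polynomially as compression gets stronger. It also assigns one smoothness constant to all coordinates, so it cannot show a benefit from adaptivity.

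This leaves open the question behind that work. *When coordinates have different and unknown scales, how many bits does a distributed method need in order to get the full benefit of adapting to them?*

In this paper we answer the question up to logarithmic factors. Our contributions are as follows.

- We propose a two-way compressed method, AW-Sign, in which variance terms decide how long each coordinate is averaged and how often it is sent. They are computed from uncompressed gradients and aggregated through a linear sketch over time, so compression error does not accumulate in them.
- We prove that AW-Sign attains both bounds in the abstract. The factor $(\sum_j\sqrt{L_j})^2$ can be almost $d$ times smaller than the factor $d\sum_jL_j$ paid by any method that sends one bit per coordinate per iteration. The noise term also improves on the known bounds for uncompressed AdaGrad and Adam.
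- We prove matching lower bounds. They place no restriction on the compressor, the message format or the update rule.

## 2 Related Work

**Adaptive gradient methods and coordinate-wise geometry:** Coordinate-wise assumptions and $\ell_1$-stationarity are a standard way to explain the advantage of sign-based and adaptive methods (Bernstein et al., 2018; Crawshaw et al., 2022; Liu et al., 2024; Xie et al., 2025). Jiang et al. (2024) bound the noise term of AdaGrad using $\|L\|_1\|\sigma\|_1^2$. They identify the smaller quantity $(\sum_jL_j^{1/3}\sigma_j^{2/3})^3$ in a lower bound specific to AdaGrad, and they prove a noiseless lower bound for deterministic methods. Kim and Fan (2026) obtain the dependence $\|L\|_1\|\sigma\|_1^2$ for Adam when every $L_j$ and $\sigma_j$ is known.

**Communication-efficient distributed adaptive methods:** Besides 1-bit Adam and CD-Adam, these include AMSGrad with error feedback (Li et al., 2022), methods that skip rounds (Chen et al., 2021; Lu et al., 2022), and EF21-Muon (Gruntkowska et al., 2025). In Euclidean geometry, communication can be saved by tailoring compressors to known smoothness matrices (Safaryan et al., 2021), or by random projections when the Hessian has small trace (Yue et al., 2023). We know of no earlier method that learns an optimal allocation of communication from stochastic gradients.

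**Lower bounds:** Our hard instances use the chain method of Carmon et al. (2020) and the randomly revealed links of Arjevani et al. (2023). Huang et al. (2022) and Gruntkowska et al. (2024) split such chains between workers, and Tyurin (2025) treats identical workers. These compression bounds concern Euclidean smoothness, zero-respecting methods and prescribed compressors. We need a bound on arbitrary bits that adds up over many small blocks. Our blocks are binary counters, in the spirit of the Klee–Minty cube. Query lower bounds in low dimension are studied by Bubeck and Mikulincer (2020) and in arXiv:2612.42959.

**Tools:** Our variance terms are Allan variances (Allan, 1966). Choosing a window by comparing scales goes back to Lepskii (1991); see Baby and Wang (2019) for an online version. We also use random-sign sketches (Alon et al., 1999) and modular encoding (Lu and De Sa, 2020).

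## 3 Problem Formulation

We consider
$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f(x_1)-\inf f\le\Delta,$$
where worker $i$ has a stochastic gradient oracle for $f_i$.

A *protocol* runs for $T$ rounds. For convenience $T\ge2$ is a power of two. In each round, every worker makes one oracle call at a point of its choice. At most two exchanges follow. In an exchange, each worker sends a binary string to the server, and the server broadcasts a binary string. Strings may be empty, and workers do not see one another's messages. All parties share randomness. At the end the server outputs a point $\hat x$, whose error is $\mathbb E\|\nabla f(\hat x)\|_1$.

We count the expected total number of bits broadcast and the expected total number sent by each worker. The symbol $\lesssim$ hides absolute constants, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors.

## 4 Existing Solutions and Drawbacks

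This section is heuristic and only motivates the method. Suppose that the $j$-th partial derivative changes by $\alpha L_j$ per round and is refreshed every $\tau_j$ rounds. With a budget of $\sum_j1/\tau_j=k$ numbers per round, the $\ell_1$ tracking error is about $\alpha\sum_jL_j\tau_j$.

**Standard compressors:** Rand-$k$ equalizes the intervals $\tau_j$. Top-$k$, applied to gradient differences, equalizes the errors $L_j\tau_j$. Both give total error $\alpha d\|L\|_1/k$. The best choice is $\tau_j\propto L_j^{-1/2}$, which gives $\alpha(\sum_j\sqrt{L_j})^2/k$. This square-root rule is familiar from broadcast scheduling (Ammar and Wong, 1985).

**Drawbacks of local decisions:** The $L_j$ are unknown, so drift has to be told apart from noise of unknown size. A single worker sees noise $\sqrt n$ times larger than that of the aggregate, so decisions made locally lose the linear speedup. The server, in turn, does not see what a coordinate does between transmissions.

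## 5 Proposed Method

In this section we develop **A**daptive-**W**indow **Sign** descent (AW-Sign). It has a step size $\alpha$, a precision $\theta$ and a logarithmically large integer $\lambda$. Everything below is done separately for each coordinate $j$, and we omit $j$ from the notation. Let $g_t^{(i)}$ be the stochastic partial derivative at worker $i$, and let $\bar g_t$ be its average over workers.

**Multi-scale variance terms:** Let $W=\{1,2,4,\dots,T\}$. For a sequence $z$ and a window $w\in W$, put
$$z[w,k]=\sum_{t=(k-1)w+1}^{kw}z_t,\qquad \delta_{w,k}(z)=z[w,k]-z[w,k-1].$$
Define
$$v_w^{(i)}(t)=\sum_{2\le k\le t/w}\delta_{w,k}(g^{(i)})^2,\qquad \bar v_w(t)=\frac1n\sum_iv_w^{(i)}(t),\qquad V_w(t)=\sum_{2\le k\le t/w}\delta_{w,k}(\bar g)^2.$$
By convexity, $V_w\le\bar v_w$. Noise contributes about equally at all windows, whereas the contribution of drift can grow like $w^3$.

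Worker $i$ keeps a *counter* $c^{(i)}_w$, the least integer $c\ge0$ with $v_w^{(i)}\le2^c\theta^2$, and reports it whenever it changes. The server lets $\hat v_w(t)$ be the least number of the form $2^c\theta^2$ that is at least $\frac1n\sum_i2^{c_w^{(i)}}\theta^2$. Then $\hat v_w$ is nondecreasing in $t$, and
$$\max\{\theta^2,\bar v_w\}\le\hat v_w\le4(\theta^2+\bar v_w).\tag{1}$$

**Sketching over time:** No worker knows $V_w$. To estimate it, take shared independent vectors $\zeta_{w,k}$, uniform on $\{\pm\lambda^{-1/2}\}^\lambda$. Worker $i$ maintains
$$z_w^{(i)}(t)=\sum_{2\le k\le t/w}\delta_{w,k}(g^{(i)})\,\zeta_{w,k}.$$
Let $p_tT$ be the largest power of two dividing $t$. If $np_t\ge1$, the following experiment is repeated $\lambda$ times independently. Each worker, independently with probability $p_t$, sends $z^{(i)}_w(t)$ with entries rounded to multiples of $\theta/\lambda$. The server divides the sum of the received vectors by $np_t$ and takes its Euclidean norm. Let $y_w(t)$ be a median of the $\lambda$ results. Each worker speaks rarely, because $\sum_tp_t\le|W|$.

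**Window selection:** The window $w$ is *flagged* at time $t$ if
$$\hat v_w(t)>\lambda^5\Big(\hat v_1(t)+\frac{\theta^2T}w\Big),\tag{2}$$
or if, for some $s\le t$ with $np_s\ge1$,
$$y_w(s)^2>\lambda^6\Big(\frac{\hat v_1(t)}{np_s}+\frac{\theta^2T}w\Big).\tag{3}$$
Let $\tau_t$ be the minimum of $2^{\lfloor\log_2t\rfloor}$ and all flagged windows.

**Algorithm overview:** The momentum $m_t$ is the average gradient over the last completed block of length $\tau_t$. As in CD-Adam, the model is updated on the worker side. Every party stores $O(\lambda^2)$ numbers per coordinate, apart from the server's copies of the counters. Appendix A specifies the encoding.

> **Algorithm 1: AW-Sign**
>
> **Input:** $x_1,T,\alpha,\theta,\lambda$. For $t=1,\dots,T$:
>
> 1. **(On worker $i$)** Compute one stochastic gradient at $x_t$. Update the block sums, counters and sketches. Send the changed counters and the sampled sketches.
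> 2. **(On server)** Compute $\tau_t$ for each coordinate. If $t=1$, or $\tau_t\ne\tau_{t-1}$, or $\tau_t$ divides $t$, *poll* the coordinate by broadcasting its index and $\tau_t$.
> 3. **(On worker $i$)** For each polled coordinate, send $\big\lfloor g^{(i)}[\tau_t,\lfloor t/\tau_t\rfloor]/\theta\big\rfloor$.
> 4. **(On server)** For each polled coordinate, let $m_t$ be $\theta/(n\tau_t)$ times the sum of these integers, and broadcast $\operatorname{sign}(m_t)$. For the other coordinates, $m_t=m_{t-1}$.
> 5. **(On worker $i$)** Update $x_{t+1}=x_t-\alpha\operatorname{sign}(m_t)$.
>
> **Output:** $\hat x=x_t$ for a uniformly random $t\in[T]$.

## 6 Convergence Analysis

In this section we state the upper and lower bounds. We first give the assumptions, both of which are taken from Xie et al. (2025).

**Assumption 6.1 (Coordinate-wise smoothness).** There are $L_j>0$ such that $|\partial_jf_i(x)-\partial_jf_i(y)|\le L_j\|x-y\|_\infty$ for all $i,j,x,y$.

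For twice differentiable losses, $L_j$ bounds the $\ell_1$ norm of row $j$ of the Hessian. Appendix E treats a weaker condition.

**Assumption 6.2 (Coordinate-wise variance).** Given the past, the oracle answers of a round are independent across workers and unbiased. Their $j$-th entries have variance at most $\sigma_j^2$.

We call $(L,\sigma)$ the *profile*. Define
$$S=\Big(\sum_jL_j^{1/3}\sigma_j^{2/3}\Big)^3,\qquad\Lambda=\Big(\sum_j\sqrt{L_j}\Big)^2,$$
$$\epsilon_1=\sqrt{\frac{\Delta\|L\|_1}T},\qquad\epsilon_2=\Big(\frac{\Delta S}{nT}\Big)^{1/4},\qquad\epsilon_3=\sqrt{\frac{\Delta\Lambda}B}.$$

**Theorem 6.3 (Upper bound).** Fix $\Delta,\epsilon>0$ and an integer $B\ge d$. Run Algorithm 1 with
$$\alpha=\frac{\Delta}{\epsilon T},\qquad\theta=\frac{\epsilon T}B,\qquad\lambda=\lceil C_0\log(ndTB)\rceil,$$
where $C_0$ is a sufficiently large absolute constant. On every instance that satisfies Assumptions 6.1 and 6.2 with some profile obeying
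$$\epsilon_1+\epsilon_2+\epsilon_3+\frac{\|\sigma\|_1}{\sqrt{nT}}\le\epsilon,\tag{4}$$
we have
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_1\lesssim\lambda^5\epsilon.$$
The server and each worker send $O(\lambda B+\lambda^5d)$ bits in expectation.

**Theorem 6.4 (Lower bound).** Let $n\ge2$, $B\ge d$ and $h\ge C_1\log(ndT)$ be integers, where $C_1$ is a sufficiently large absolute constant. Fix a profile whose coordinates split into groups of size $h^2$, with $(L_j,\sigma_j)$ constant on each group. Consider any $T$-round protocol that broadcasts at most $B$ bits in expectation on every instance. It may know the profile and have an unlimited uplink. Then some instance with this profile has
$$\mathbb E\|\nabla f(\hat x)\|_1\gtrsim h^{-5}(\epsilon_1+\epsilon_3).$$
If $\|\sigma\|_1/\sqrt{nT}\le\epsilon_2$, the same holds with $\epsilon_1+\epsilon_2+\epsilon_3$.

**Remark 6.5.** The parameters in Theorem 6.3 do not involve the profile. Accuracy $\epsilon$ is reached with
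$$T=\tilde O\Big(1+\frac{\Delta\|L\|_1}{\epsilon^2}+\frac{\Delta S}{n\epsilon^4}+\frac{\|\sigma\|_1^2}{n\epsilon^2}\Big)\ \text{ rounds and }\ \tilde O\Big(\frac{\Delta\Lambda}{\epsilon^2}+d\Big)\ \text{ bits.}$$
Under the conditions of Theorem 6.4 both are optimal. So there is no trade-off between rounds and bits, and not knowing the profile costs only logarithmic factors. The leading number of bits does not depend on the noise.

**Remark 6.6.** Hölder's inequality gives $S\le\|L\|_1\|\sigma\|_1^2$. The ratio of the two sides is unbounded when curvature and noise lie on different coordinates. Under Assumption 6.1, the two theorems show that $S$ is the correct quantity, with or without compression.

**Remark 6.7.** For $\epsilon_1$ and $\epsilon_3$, the grouping condition is mild. Sort an arbitrary profile decreasingly and lower each run of $h^2$ consecutive $L_j$ to its minimum. This gives the first bound of Theorem 6.4 with the $h^2$ largest $L_j$ omitted from the sums.

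## 7 Illustrative Case Study

The bound involving $\epsilon_1$ is proved with exact gradients, so it holds for every batch size. A method that sends one bit per coordinate per iteration therefore needs $\tilde\Omega(d\Delta\|L\|_1/\epsilon^2)$ bits. This covers 1-bit Adam, and CD-Adam with the scaled sign compressor.

AW-Sign replaces $d$ by the effective dimension $\Lambda/\|L\|_1\in[1,d]$. For a flat profile this equals $d$, and Theorem 6.4 says that no encoding can remove the factor. For the decaying profile $L_j=\lceil j/h^2\rceil^{-2}$ it is $O(h^2\log^2d)$. In that case the dimension enters the total communication only additively, up to logarithms.

## 8 Conclusion

We have determined the joint round and bit complexity of distributed nonconvex optimization under coordinate-wise smoothness, and we have attained it without knowledge of the profile. The result is theoretical: the logarithmic factors are large, AW-Sign is a sign method rather than Adam itself, and we report no experiments. The bit lower bound concerns the broadcast. We do not determine whether the uplink alone can be smaller when there are many workers.

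### References

- Allan (1966). Statistics of atomic frequency standards. *Proc. IEEE*.
- Alon, Matias, Szegedy (1999). The space complexity of approximating the frequency moments. *JCSS*.
- Ammar, Wong (1985). The design of teletext broadcast cycles. *Performance Evaluation*.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
- Baby, Wang (2019). Online forecasting of total-variation-bounded sequences. *NeurIPS*.
- Bernstein, Wang, Azizzadenesheli, Anandkumar (2018). signSGD. *ICML*.
- Bubeck, Mikulincer (2020). How to trap a gradient flow. arXiv:2001.02968.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. arXiv:1710.11606.
- Chen, Guo, Sun, Yin (2021). CADA: Communication-adaptive distributed Adam. arXiv:2012.15469.
- Crawshaw, Liu, Orabona, Zhang, Zhuang (2022). Robustness to unbounded smoothness of generalized SignSGD. *NeurIPS*.
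- *Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* arXiv:2612.42959.
- Gruntkowska, Gaponov, Tovmasyan, Richtárik (2025). Error feedback for Muon and friends. arXiv:2510.00643.
- Gruntkowska, Tyurin, Richtárik (2024). Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. arXiv:2402.06412.
- Huang, Chen, Yin, Yuan (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.
- Jiang, Maladkar, Mokhtari (2024). Convergence analysis of adaptive gradient methods under refined smoothness and noise assumptions. arXiv:2406.04592.
- Karimireddy, Rebjock, Stich, Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.
- Kim, Fan (2026). Coordinatewise epsilon for Adam under heavy-tailed noise. arXiv:2611.09596.
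- Lepskii (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Li, Karimi, Li (2022). On distributed adaptive optimization with gradient compression. arXiv:2205.05632.
- Liu, Pan, Zhang (2024). AdaGrad under anisotropic smoothness.
- Lu, De Sa (2020). Moniqua: Modulo quantized communication in decentralized SGD. *ICML*.
- Lu et al. (2022). Maximizing communication efficiency for large-scale training via 0/1 Adam. arXiv:2202.06009.
- Mishchenko, Gorbunov, Takáč, Richtárik (2019). Distributed learning with compressed gradient differences.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Richtárik, Sokolov, Fatkhullin (2021). EF21. *NeurIPS*.
- Safaryan, Hanzely, Richtárik (2021). Smoothness matrices beat smoothness constants. arXiv:2102.07245.
- Seide, Fu, Droppo, Li, Yu (2014). 1-bit stochastic gradient descent. *Interspeech*.
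- Tang et al. (2021). 1-bit Adam. *ICML*.
- Tyurin (2025). Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.
- Wang, Lin, Chen (2022). Communication-compressed adaptive gradient method for distributed nonconvex optimization. *AISTATS*; arXiv:2111.00705.
- Xie, Mohamadi, Li (2025). Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. arXiv:2410.08198.
- Yue et al. (2023). CORE: Common random reconstruction for distributed optimization with provable low communication complexity.

---

## A Compression Scheme

Every transmitted number is an integer. It is sent modulo $2^\lambda$ together with a label, in $O(\lambda)$ bits, and is decoded as the residue of least absolute value. In a poll, the server adds the residues before decoding. Only the sum then has to be small, which is why no bound on heterogeneity is needed.

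Put $N=ndTB$. In Appendices A–C, hidden constants do not depend on $C_0$. We may therefore assume that $\lambda$ exceeds $|W|$ and any given absolute constant, and that $2^\lambda$ exceeds any given power of $N$.

Assumption 6.1 gives
$$\|\nabla f_i(x)-\nabla f_i(y)\|_1\le\|L\|_1\|x-y\|_\infty,\tag{5}$$
and hence $\|\nabla f(x_1)\|_1^2\le2\Delta\|L\|_1$. By (4), every trajectory satisfies
$$\alpha\|L\|_1\le\epsilon\le N\theta,\qquad\sigma_j\le N\theta,\qquad\|\nabla f(x_t)\|_1\le2\epsilon T=2B\theta.\tag{6}$$

Fix a coordinate and write $g_t^{(i)}=\mu_t^{(i)}+\xi_t^{(i)}$, where $\mu_t^{(i)}=\partial_jf_i(x_t)$. Bars denote averages over workers, and $\sigma=\sigma_j$. By Markov's inequality, the event
$$\mathcal E=\Big\{\sum_{i,t}(\xi_t^{(i)})^2\le2^{\lambda/2}\sigma^2\Big\}$$
fails with probability at most $nT2^{-\lambda/2}$.

On $\mathcal E$ we have $|\delta_{w,k}(g^{(i)})|\le3T^2N2^{\lambda/4}\theta$ and $|\bar g[w,k]|\le3TN2^{\lambda/4}\theta$. Thus on $\mathcal E$ every variance term is at most $2^\lambda\theta^2$, and all messages for this coordinate are decoded correctly.

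## B Main Theorem for Algorithm 1

We state five lemmas about a fixed coordinate. Define its realized drift $\ell$, its realized noise level $\hat\sigma$, and a budget $P_w$ by
$$\ell^2=\frac1{nT}\sum_i\sum_{t<T}(\mu_{t+1}^{(i)}-\mu_t^{(i)})^2,\qquad\hat\sigma^2=\frac{\sigma^2}n+\frac1{n^2T}\sum_{i,t}(\xi_t^{(i)})^2,\qquad P_w=T\ell^2w^3+\frac{w\sigma^2}n.$$
Note that $\ell\le\alpha L_j$ and $\mathbb E\hat\sigma^2\le2\sigma^2/n$.

**Lemma B.1.** With probability at least $1-1/(2dN)$, the event $\mathcal E$ holds and, for all $w$ and all $t$ with $np_t\ge1$,
$$y_w(t)^2\lesssim V_w(t)+\theta^2+\frac{\hat v_w(t)}{np_t},\qquad V_w(t)\lesssim y_w(t)^2+\theta^2+\frac{\hat v_w(t)}{np_t}.$$

Lemma B.1 says that the sketches stay accurate even though they influence later gradients.

**Lemma B.2.** With probability at least $1-1/(2dN)$, the event $\mathcal E$ holds and, for all $w$ and all $t\ge\lambda^2$,
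$$\bar v_w(t)\lesssim\lambda^4\big(\hat v_1(t)+P_w\big),\qquad V_w(t)+\sum_{k\le t/w}\bar\xi[w,k]^2\lesssim\lambda^4\Big(\frac{\hat v_1(t)}n+P_w\Big).$$

Lemma B.2 controls the noise at every scale by the observable quantity $\hat v_1$, using only finite variance.

Let $\mathcal G$ be the event that both lemmas hold for every coordinate. Then $\Pr(\mathcal G)\ge1-1/N$. The next three lemmas are deterministic statements on $\mathcal G$.

**Lemma B.3.** If $w$ is flagged at a time $t\ge\lambda^2$, then
$$\frac{\hat v_1(t)}n+\frac{\theta^2T}w\le P_w\qquad\text{and}\qquad\frac\theta w\lesssim\sqrt{\ell\theta}+\frac\sigma{\sqrt{nT}}.$$

**Lemma B.4.** If $w$ is not flagged at time $t$, then
$$\sum_{2\le k\le t/w}|\delta_{w,k}(\bar g)|\lesssim\lambda^4\Big(\sqrt{\frac{T\hat v_1(t)}{nw}}+\frac{\theta T}w\Big).$$

**Lemma B.5.** Let $e=\min_{w\in W}\big(\ell w+\hat\sigma/\sqrt w+\theta/w\big)$. Then
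$$\sum_{\lambda^2\le t\le T}|m_t-\bar\mu_t|\lesssim\lambda^5Te,$$
and the coordinate is polled $O(\lambda^2+Te/\theta)$ times.

Lemma B.5 says that each coordinate does nearly as well as with its best fixed window in hindsight.

**Proof of Theorem 6.3.** Choose $w\in W$ within a factor of two of $\max\{(\hat\sigma/\ell)^{2/3},(\theta/\ell)^{1/2}\}$, clipped to $[1,T]$. Restoring the index $j$, we get
$$e_j\lesssim\ell_j+(\ell_j\hat\sigma_j^2)^{1/3}+\sqrt{\ell_j\theta}+\frac{\hat\sigma_j}{\sqrt T}+\frac\theta T.\tag{7}$$
By Jensen's inequality and (4),
$$\sum_j\mathbb Ee_j\lesssim\alpha\|L\|_1+\Big(\frac{\alpha S}n\Big)^{1/3}+\sqrt{\alpha\theta\Lambda}+\frac{\|\sigma\|_1}{\sqrt{nT}}+\frac{d\theta}T\le5\epsilon.\tag{8}$$

Summing the descent inequality implied by (5) gives
$$\sum_t\langle\nabla f(x_t),\operatorname{sign}(m_t)\rangle\le\frac\Delta\alpha+\frac{\alpha T\|L\|_1}2\le2\epsilon T.$$
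For real numbers $\mu$ and $m$, we have $|\mu|-\mu\operatorname{sign}(m)\le2\min\{|\mu|,|\mu-m|\}$. Use the first option and (6) for $t<\lambda^2$, and the second option and Lemma B.5 afterwards. On $\mathcal G$ this yields
$$\frac1T\sum_t\|\nabla f(x_t)\|_1\lesssim\lambda^2\epsilon+\lambda^5\sum_je_j.$$
By (6), the complement of $\mathcal G$ adds at most $2\epsilon T/N\le2\epsilon$ to the expectation. Together with (8), this proves the rate.

We now count the bits of one worker and of the server.

- *Counters.* On $\mathcal G$, each of the $d|W|$ counters changes at most $\lambda$ times. This costs $O(\lambda^3d)$ bits.
- *Sketches.* For each coordinate and window, a worker sends at most $\lambda\sum_tp_t\le\lambda^2$ sketches in expectation, each of $O(\lambda^2)$ bits. This costs $O(\lambda^5d)$ bits.
- *Polls.* By Lemma B.5 and (8), polls on $\mathcal G$ cost $O(\lambda^3d+\lambda T\epsilon/\theta)=O(\lambda^3d+\lambda B)$ bits in expectation.

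Outside $\mathcal G$, counters and polls cost $O(\lambda^2dT)$ bits, which adds $O(\lambda^2)$ to the expectation. ∎

## C Supporting Lemmas for Algorithm 1

**Proof of Lemma B.1.** Fix $w$ and one of the sequences $g^{(1)},\dots,g^{(n)},\bar g$. Let $z$ be its sketch and $v$ its variance term. By linearity, the sketch of $\bar g$ is the average of the workers' sketches.

The vector $\zeta_{w,k}$ has unit length and is independent of $\delta_{w,k}$ and of the past. Thus $\|z\|_2^2-v$ is a martingale with increments $2\delta_{w,k}\langle z,\zeta_{w,k}\rangle$. These are conditionally sub-Gaussian with variance proxy $4\delta_{w,k}^2\|z\|_2^2/\lambda$.

Fix $a=2^r\theta^2$ with $0\le r\le\lambda$. Stop before the first increment that would make $v>a$, or that starts from $\|z\|_2^2>2a$. The proxies then sum to at most $8a^2/\lambda$. By the maximal Azuma–Hoeffding inequality, the stopped martingale stays within $a/4$ of zero except with probability $2e^{-\lambda/256}$. In that case the second stopping rule never applies.

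On $\mathcal E$, take the least such $a\ge v$. Then $a\le\theta^2+2v$, so at all times
$$\big|\|z\|_2^2-v\big|\le v/2+\theta^2/4.\tag{9}$$

Now condition on the rounded sketches $\tilde z^{(i)}$ at time $t$. They satisfy $\|\tilde z^{(i)}-z^{(i)}\|_2\le\theta$. Each repetition gives an unbiased estimate of their average, with mean squared error at most $\sum_i\|\tilde z^{(i)}\|_2^2/(n^2p_t)$. By (1) and (9), this is $O(\hat v_w(t)/(np_t))$.

By Chebyshev's and Hoeffding's inequalities, more than half of the repetitions lie within twice the root mean squared error, except with probability $e^{-\lambda/8}$. Hence
$$\big|y_w(t)-\|\bar z_w(t)\|_2\big|\lesssim\theta+\sqrt{\hat v_w(t)/(np_t)}.$$
Combine this with (9) for $\bar g$. A union bound over sequences, levels, windows and times completes the proof. ∎

**Proof of Lemma B.2.** We use two facts.

(F1) Let $X_k\in[0,1]$ be adapted, with conditional means $\pi_k$. Then $\exp\sum_k(\pi_k/2-X_k)$ is a supermartingale. So, except with probability $e^{-\lambda}$, every prefix with $\sum X_k\le1$ has $\sum\pi_k\le3\lambda$.

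(F2) Let $M$ be a martingale in a Hilbert space, starting at zero, with increments bounded by $b$ and conditional second moments summing to at most $v$. Then $\Pr(\sup_k\|M_k\|\ge r)\le2\exp\big(-r^2/(2v+2br/3)\big)$. This is the Bernstein form of Theorem 3.4 of Pinelis (1994).

Steps 1 and 2 are trivial if $\sigma=0$, so assume $\sigma>0$. Order the pairs $(s,i)$ lexicographically. A *level* is a number $a=2^r\sigma^2$ with $0\le r\le\lambda$. We apply (F1) and (F2) at all levels and windows, with total failure probability $O(\lambda^2e^{-\lambda})$. On $\mathcal E$, the levels chosen below exist.

*Step 1: the noise is controlled by its increments.* Put $D_s^{(i)}=\xi_s^{(i)}-\xi_{s-1}^{(i)}$ and
$$Q_t=\sum_i\sum_{2\le s\le t}(D_s^{(i)})^2,\qquad A_t=\sum_i\sum_{s\le t}(\xi_s^{(i)})^2.$$
For a level $a$, let $\pi$ be the conditional mean of $\min\{D^2/a,1\}$, and let $c=\xi_{s-1}^{(i)}$. Conditionally on the past, $\mathbb ED=-c$ and $\mathbb ED^2\le a+c^2$. Splitting according to whether $D^2\le a$, and using Cauchy–Schwarz, gives
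$$|c|\le\sqrt{a\pi}+\sqrt{(a+c^2)\pi}.$$
Hence $\pi\ge c^2/(4a+2c^2)\ge\frac16\min\{c^2/a,1\}$. For the least level $a\ge Q_t$, (F1) yields
$$\sum_i\sum_{s<t}\min\{(\xi_s^{(i)})^2/a,1\}\le18\lambda.$$

So the terms with $\xi^2\le a$ sum to at most $18\lambda a$, and there are at most $18\lambda$ other terms. Since $t-1>18\lambda$, each other term is within $18\lambda$ steps of a term of the same worker with $\xi^2\le a$. Its absolute value is therefore at most $\sqrt a+\sqrt{18\lambda Q_t}$. For $s=t$ use $\xi_t^2\le2\xi_{t-1}^2+2D_t^2$. This gives $A_t\lesssim\lambda^2(Q_t+\sigma^2)$. Since $Q_t\le2n\bar v_1(t)+2nT\ell^2$,
$$A_t+\sigma^2\lesssim\lambda^2n\big(\hat v_1(t)+P_1\big).\tag{10}$$

*Step 2: block sums.* For a level $a$, let $\pi$ now be the conditional mean of $\min\{\xi^2/a,1\}$, and let $\beta$ be that of $\xi\mathbf 1\{\xi^2\le a\}$. Since $\xi$ has conditional mean zero, $\beta^2\le\sigma^2\pi$. The martingale differences $\eta=\xi\mathbf 1\{\xi^2\le a\}-\beta$ satisfy $|\eta|\le2\sqrt a$ and have conditional second moments at most $a\pi$.

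Fix a partition of the pairs $(s,i)$ into cells of size $u$. Consider the vector martingale that adds each $\eta$ to the entry indexed by its cell, stopped before $\sum\pi$ exceeds $3\lambda$. By (F2), its norm stays below $4\lambda\sqrt a$ except with probability $2e^{-\lambda}$.

Take the least level $a\ge A_t$. Up to time $t$ no truncation has occurred, and by (F1) no stopping has occurred. Thus $\xi=\eta+\beta$. The cell sums of $\beta$ have squared norm at most $u\sum\beta^2\le3\lambda u\sigma^2$. So the cell sums of $\xi$ up to time $t$ have squared norm $O(\lambda^2a+\lambda u\sigma^2)$.

Use first the blocks of single workers ($u=w$), and then the blocks of all workers together ($u=nw$). With (10), we obtain
$$\frac1n\sum_i\sum_{k\le t/w}\xi^{(i)}[w,k]^2\lesssim\lambda^4\big(\hat v_1(t)+P_w\big),\qquad\sum_{k\le t/w}\bar\xi[w,k]^2\lesssim\lambda^4\Big(\frac{\hat v_1(t)}n+P_w\Big).$$

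*Step 3: drift.* We have $|\delta_{w,k}(\mu^{(i)})|\le w\sum_s|\mu_{s+1}^{(i)}-\mu_s^{(i)}|$, where the sum runs over consecutive pairs within the two blocks. By Cauchy–Schwarz,
$$\frac1n\sum_{i,k}\delta_{w,k}(\mu^{(i)})^2\le4T\ell^2w^3.$$
By convexity the same bound holds for $\sum_k\delta_{w,k}(\bar\mu)^2$. Adding drift and noise proves the lemma. ∎

**Proof of Lemma B.3.** Suppose that (2) holds. By (1) and Lemma B.2,
$$\lambda\big(\hat v_1(t)+\theta^2T/w\big)\lesssim\hat v_1(t)+P_w.$$
For large $\lambda$, this forces $\hat v_1(t)+\theta^2T/w\le P_w$.

Suppose instead that (2) fails and (3) holds for some $s$. Put $U=\hat v_1(t)/(np_s)+\theta^2T/w$. Since $np_s\ge1$, we have $\hat v_w(s)/(np_s)\le\lambda^5U$. Lemmas B.1 and B.2, with $V_w(s)\le V_w(t)$, give
$$\lambda^6U<y_w(s)^2\lesssim\lambda^5(U+P_w).$$
So $U\le P_w$. In both cases the first claim follows.

Dividing it by $Tw$ gives $\theta^2/w^2\le\ell^2w^2+\sigma^2/(nT)$. Thus either $\theta/w\le\sqrt2\,\sigma/\sqrt{nT}$ or $\theta/w\le\sqrt2\,\ell w$. In the latter case $(\theta/w)^2\le\sqrt2\,\ell\theta$. ∎

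**Proof of Lemma B.4.** Let $0=s_0<s_1<\dots<s_r$ be the partial sums of the binary expansion of $w\lfloor t/w\rfloor$, taking the largest terms first. Then $r\le\lambda$ and $s_b-s_{b-1}=p_{s_b}T\ge w$.

Fix $s=s_b$ and define $U$ as in the previous proof. If $np_s\ge1$, then Lemma B.1 and the failure of (2) and (3) give $V_w(s)\lesssim\lambda^6U$. If $np_s<1$, then $V_w(s)\le\hat v_w(t)\le\lambda^5U$.

Exactly $p_sT/w$ blocks end in $(s_{b-1},s_b]$. By Cauchy–Schwarz, their contribution is at most
$$\sqrt{\frac{p_sT}wV_w(s)}\lesssim\lambda^3\sqrt{\frac{T\hat v_1(t)}{nw}+\frac{\theta^2T^2}{w^2}}.$$
Sum over $b$. ∎

**Proof of Lemma B.5.** We may assume $T\ge\lambda^2$. All sums over time are restricted to $t\ge\lambda^2$. Let $w_*$ attain $e$. We use
$$\frac{\hat v_1(T)}n\lesssim\theta^2+T\ell^2+T\hat\sigma^2,\qquad\sqrt{\ell\theta}+\frac\sigma{\sqrt{nT}}\le e.\tag{11}$$
For $w\le t$, put $M_w(t)=\bar g[w,\lfloor t/w\rfloor]/w$. Let $w_t=\min\{\tau_t,w_*\}$. Then
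$$|m_t-\bar\mu_t|\le\frac\theta{\tau_t}+\sum_{w_*\le w<\tau_t}|M_{2w}(t)-M_w(t)|+|M_{w_t}(t)-\bar\mu_t|,$$
where windows range over $W$. We sum the three terms over $t$.

*Rounding.* If $\tau_t$ is flagged, then $\theta/\tau_t\lesssim e$ by Lemma B.3. Otherwise $\tau_t>t/2$. The total is $O(Te+\lambda\theta)=O(\lambda Te)$.

*Windows that are too long.* Let $k=\lfloor t/w\rfloor\ge2$. The difference $M_w(t)-M_{2w}(t)$ equals $\delta_{w,k}(\bar g)/(2w)$ for even $k$. It equals $(2\delta_{w,k}(\bar g)+\delta_{w,k-1}(\bar g))/(2w)$ for odd $k$. Each $k$ occurs in at most $w$ rounds.

Apply Lemma B.4 at the last time with $\tau_t>w$, when $w$ is not flagged. By (11) and $w\ge w_*$, the contribution of $w$ is
$$O\big(\lambda^4T(\ell+\hat\sigma/\sqrt w+\theta/w)\big)=O(\lambda^4Te).$$
There are at most $\lambda$ windows.

*The remaining term.* Its drift part at time $t$ is at most $\sum_{t-2w_*<s<t}|\bar\mu_{s+1}-\bar\mu_s|$. This sums to at most $2w_*T\ell\le2Te$.

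For the noise part, fix $w\le w_*$ and let $t'$ be the last time with $w_{t'}=w$. The contribution of $w$ is at most $\sum_{k\le t'/w}|\bar\xi[w,k]|$. We bound this sum using Cauchy–Schwarz and Lemma B.2.

- If $w=w_*$, then (11) gives $O(\lambda^2Te)$.
- If $w<w_*$ and $w$ is flagged at $t'$, then Lemma B.3 gives $O(\lambda^2\sqrt{TP_w/w})$. Moreover $\sqrt{TP_w/w}\le T(\ell w+\sigma/\sqrt{nT})\le Te$.
- Otherwise $t'<2w$, so the sum has one term. By (11), it is $O(\lambda^2(\theta+T\ell w+\sqrt T\hat\sigma))=O(\lambda^2Te)$.

This proves the tracking bound.

We finally count polls. The window $\tau_t$ is nonincreasing as long as $\hat v_1(t)$ and $\lfloor\log_2t\rfloor$ stay constant. Each of these changes at most $\lambda$ times, so $\tau_t$ changes $O(\lambda^2)$ times.

There are fewer than $\lambda^2$ polls before time $\lambda^2$. At any other poll, $\tau_t$ divides $t$. If $\tau_t$ is not flagged, then $t$ is a power of two. Every flagged window has $1/w\lesssim e/\theta$, so the sum of $T/w$ over these dyadic windows is $O(Te/\theta)$. ∎

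## D Proof of the Lower Bound

We first build a chain of $K=2^J-1$ secret keys in only $Jh$ coordinates, where $1\le J\le h$. Notation in this appendix is independent of Appendices A–C.

### D.1 A hidden binary counter

Take a complete binary tree with heights $0,\dots,J-1$. Number its nodes $1,\dots,K$ in symmetric order (left subtree, node, right subtree), so that the leaves are the odd numbers. Write $\nu^-$ and $\nu^+$ for the left and right children of $\nu$.

Each node has an independent uniform key $u_\nu\in\{\pm1\}^h$. Each height $k$ has a register $x^k\in\mathbb R^h$. For a node $\nu$ of height $k$, put $y=u_\nu\circ x^k$, the entrywise product. We say that $x$ *matches* $\nu$ if all entries of $y$ are positive.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$s(y)=-\log\sum_{l=1}^he^{-y_l},\qquad\chi_{[a,b]}(z)=2h\int_{-\infty}^z\psi(t-a+1)\psi(b+1-t)\,dt.$$
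Then $\min y-\log h\le s(y)<\min y$, and $\nabla s$ is a probability vector. The function $\chi_{[a,b]}$ vanishes below $a-1$ and has slope $2h$ on $[a,b]$. With $r_k=2^{k/2}$, put
$$a_\nu=\psi\big(s(y/r_k)-h\big),\qquad\rho_\nu=\chi_{[1,\,2hr_k]}(s(y)),\qquad\kappa_\nu=\chi_{[-h,\,1]}(s(y)).$$
These satisfy $0\le\rho_\nu\le6h^2r_k$ and $0\le\kappa_\nu\le8h^2$. Also
$$s(y)<1\ \Rightarrow\ a_\nu=0,\qquad\quad s(y)>2hr_k\ \Rightarrow\ a_\nu=1.\tag{12}$$

Set $M_{-1}=0$, $R_k=M_{k-1}+8h^2$ and $M_k=6h^2r_k+R_k+M_{k-1}$. Then $M_k\lesssim h^22^k$. With $A=1$ and $G=0$ for the missing children of a leaf, define
$$A_\nu=a_\nu A_{\nu^+},\qquad G_\nu=\rho_\nu+a_\nu(R_k+G_{\nu^+})+(1-a_\nu)(G_{\nu^-}+A_{\nu^-}\kappa_\nu).\tag{13}$$
By induction, $0\le G_\nu\le M_k$ and $G_{\nu^-}+A_{\nu^-}\kappa_\nu\le R_k$. Finally, with $\phi(z)=\sqrt{1+z^2}-1$, let
$$F(x)=\sum_{k,l}\phi(x^k_l)-G_{\rm root}(x).$$

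Expanding (13) gives $F=F^\circ-\sum_\nu H_\nu$. Here $F^\circ$ involves the keys only through the functions $a_\nu$ and $\rho_\nu$, and
$$H_\nu=\Pi_\nu(1-a_\nu)A_{\nu^-}\kappa_\nu.$$
The factor $\Pi_\nu$ is a product over the proper ancestors $\omega$ of $\nu$. It contains $a_\omega$ if $\nu$ lies to the right of $\omega$, and $1-a_\omega$ otherwise.

We call $H_\nu$ the *hint* for $\nu$. For $\nu>1$ it contains the factor $a_{\nu-1}$. This factor lies in $A_{\nu^-}$ if $\nu$ is internal, and in $\Pi_\nu$ if $\nu$ is a leaf.

**Lemma D.1.** There is $\Gamma\lesssim h^3$ such that:

1. $F(0)-\inf F\le\Gamma K$ and $\|\nabla\sum_\nu H_\nu\|_1\le\Gamma$.
2. For all weights $c_\nu\in[0,3]$, every row of the Hessian of $F^\circ-\sum_\nu c_\nu H_\nu$ has $\ell_1$ norm at most $\Gamma$.
3. If $\|\nabla F(x)\|_1<1/2$, then $x$ matches $K$.

*Proof.* The gap is at most $M_{J-1}\lesssim h^2K$.

Measure gradients and Hessians by the sum of the absolute values of their entries. For $s$ these norms are $1$ and at most $2$. For $a_\nu$ they are $O(1/r_k)$ and $O(1/r_k^2)$. Since $\sum_k1/r_k\lesssim1$, both are $O(1)$ for $A_\nu$. Both are $O(h^2)$ for $\rho_\nu$ and for $A_{\nu^-}\kappa_\nu$.

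Replace $\kappa_\nu$ by $c_\nu\kappa_\nu$ in (13). Let $\gamma_k$ and $\eta_k$ be the largest gradient and Hessian norms at height $k$. The two brackets in (13) have size $O(h^2r_k^2)$, and their weights sum to one. The product rule gives
$$\gamma_k\le\gamma_{k-1}+O(h^2r_k),\qquad\eta_k\le\eta_{k-1}+O(h^2+\gamma_{k-1}/r_k).$$
Hence $\gamma_k\lesssim h^2r_k$ and $\eta_k\lesssim h^2(k+1)\le h^3$. This proves part 2.

The sum of all hints equals $E_{\rm root}$, where $E_\nu=a_\nu E_{\nu^+}+(1-a_\nu)(E_{\nu^-}+A_{\nu^-}\kappa_\nu)$. We have $0\le E_\nu\le8h^2(k+1)$. Its gradient norm therefore grows by $O(h^2+h^2(k+1)/r_k)=O(h^2)$ per level. This proves part 1.

For part 3 we walk down from the root, maintaining the following invariant at the current node $\nu$ of height $k$. As a function of the registers of height at most $k$, with the higher ones frozen,
$$G_{\rm root}=\text{const}+G_\nu+cA_\nu\qquad\text{for some constant }c\ge0.$$
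In this expression the coefficient of $a_\nu$ is $R_k+G_{\nu^+}-G_{\nu^-}-A_{\nu^-}\kappa_\nu+cA_{\nu^+}$, which is nonnegative. Writing primes for derivatives in $s$, we obtain
$$\frac{\partial F}{\partial y_l}\le\phi'(y_l)-\beta\,\partial_ls(y),\qquad\beta=\rho_\nu'+(1-a_\nu)A_{\nu^-}\kappa_\nu'\ge0.$$

Since $\|\nabla F\|_1<1/2$, every $\phi'(y_l)$ exceeds $-1/2$. So every $y_l>-1$, and $s(y)\ge-h$. Summing over $l$ gives $\beta<h+1/2<2h$. Hence $s(y)\notin[1,2hr_k]$. By (12), there are two cases.

- $a_\nu=1$. We move to $\nu^+$, and the invariant holds with the same $c$.
- $a_\nu=0$ and $s(y)\in[-h,1)$. Then $\kappa_\nu'=2h$, so $A_{\nu^-}<1$. We move to $\nu^-$, and the invariant holds with $c=\kappa_\nu$.

Suppose that the second case occurs, and take the last node $\nu$ at which it does. All later nodes have $a=1$, so $A_{\nu^-}=1$, a contradiction. The walk therefore always turns right and ends with $a_K=1$. So $x$ matches $K$. ∎

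### D.2 Proof of Theorem 6.4

Let $q=h^2$ and $x_1=0$. Index the groups by $b$. On group $b$ place an independent copy of $F$ with $K_b$ keys, scaled as
$$\frac{e_b^2}{\Gamma L_b}\,F\Big(\frac{L_bx}{e_b}\Big).$$
The numbers $e_b>0$ and $K_b$ are chosen below. The objective $f$ is the sum of these functions, and it ignores unused coordinates.

By Lemma D.1, Assumption 6.1 holds even if hints are reweighted by factors in $[0,3]$. The gap is at most $\sum_bK_be_b^2/L_b$. Call a group *solved* if $\hat x$ matches its last key. An unsolved group contributes at least $e_b/(2\Gamma)$ to $\|\nabla f(\hat x)\|_1$. We will always have $\sum_bK_b\le9dT$, so $J\le h$ as required.

Each oracle answer below is a gradient with reweighted hints. An oracle call *exposes* $\nu$ if $H_\nu$ has nonzero weight in it, and either $\nu=1$ or the query matches $\nu-1$. If $x$ does not match $\nu$, then $a_\nu$ and $\rho_\nu$ vanish near $x$. If it does match $\nu$, the key can be read from $x$. Hence an answer is determined by the query, the weights, the list of matched nodes and the exposed keys. We extend the protocol arbitrarily to histories that cannot occur.

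Call a run *lucky* if a query or the output matches a node that was not exposed in an earlier round. The output counts as round $T+1$. Fix $\nu$, and consider the run in which $\nu$ is always treated as unmatched, halted when $\nu$ is first exposed. Its queries are independent of $u_\nu$. They agree with the real queries up to and including the first round in which $\nu$ is matched or exposed. Therefore
$$\Pr(\text{lucky})\le9dT(nT+1)2^{-h}\le1/8.$$

By backward induction from the last key, in a run that is not lucky, *all keys of a solved group are first exposed in order, in distinct rounds*.

We give one construction for each $\epsilon_r$. Each has expected error $\gtrsim\sum_be_b/\Gamma\gtrsim\epsilon_r/(q\Gamma)$ over the random keys, so some choice of keys has at least this error. Since $q\Gamma\lesssim h^5$, the theorem follows.

**The term $\epsilon_1$.** All workers have $f$ and exact gradients. Choose $T<K_b\le3T$ and $e_b=L_b\sqrt{\Delta/(3T\|L\|_1)}$. The gap is at most $\Delta$, and $\sum_be_b=\epsilon_1/(\sqrt3q)$. No group is solved unless the run is lucky.

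**The term $\epsilon_2$.** We may assume $S>0$. Put $e_b=\frac12\epsilon_2(L_b\sigma_b^2/S)^{1/3}$, so that $\sum_be_b=\epsilon_2/(2q)$. Discard the groups with $e_b\le\sigma_b/(4\sqrt{nT})$. Since $\|\sigma\|_1/\sqrt{nT}\le\epsilon_2$, the remaining $e_b$ sum to at least $\epsilon_2/(4q)$.

All workers have $f$. Let $p_b=\min\{1,e_b^2/\sigma_b^2\}$. In each call, independently, the hints of group $b$ all have weight $1/p_b$ with probability $p_b$, and weight zero otherwise. This oracle is unbiased. By Lemma D.1, each entry has variance at most $e_b^2(1-p_b)/p_b\le\sigma_b^2$.

Let $K_b$ be the least admissible length that is at least $4T\min\{1,np_b\}$. Since $16nTe_b^2>\sigma_b^2$, we have $K_b\le\min\{9T,\,24nTe_b^2/\sigma_b^2\}$. The gap is at most
$$24nT\sum_b\frac{e_b^4}{L_b\sigma_b^2}\le\frac{3\Delta}{2q}\le\Delta.$$
The expected number of rounds in which some worker gets a nonzero weight in group $b$ is at most $K_b/4$. By Markov's inequality, the group is solved with probability at most $1/4+1/8$.

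**The term $\epsilon_3$.** If $B>dT$, then $\epsilon_3\le\epsilon_1$, because $\Lambda\le d\|L\|_1$. So assume $d\le B\le dT$. Put
$$e_b=\tfrac13\sqrt{L_b\Delta/B},\qquad\omega_b=\frac{\sqrt{L_b}}{\sum_{b'}\sqrt{L_{b'}}}.$$
Then $\sum_be_b=\epsilon_3/(3q)$, and $e_b$ is proportional to $\omega_b$. Let $K_b$ be the least admissible length that is at least $\max\{3,B\omega_b\}$. Then $\sum_bK_b\le5B$, and the gap is at most $5\Delta/9$.

Split the workers into teams of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Every worker has the terms $F^\circ$. The first team has the hints for leaves, and the second has the hints for internal nodes. The weight of a hint is $n$ divided by the size of its team, which is at most $3$. The average of the local functions is $f$, and all gradients are exact.

Suppose that the run is not lucky and that the solved groups have total weight $\sum\omega_b\ge1/2$. Exposing an internal node $\nu$ requires the second team to match the leaf $\nu-1$. A solved group has $(K_b-1)/2\ge B\omega_b/3$ internal nodes. So the second team matches at least $r=\lceil B/6\rceil$ leaves, although its own oracles never expose a leaf.

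We bound the probability of this event by counting. Fix the protocol's randomness, a broadcast transcript, a set of $r$ leaves, and all keys outside this set. Run the second team against the fixed transcript. It makes at most $nT$ queries, which we order by round and then by worker.

If all $r$ leaves are matched, record for each the index of its first matching query. These indices determine the $r$ keys. Indeed, we can reconstruct the queries and answers in order. A key is unmatched before its recorded index, is read from the query at that index, and is known afterwards. Hence all $r$ leaves are matched with probability at most $(nT2^{-h})^r$.

There are at most $2^{5B}$ sets of leaves. There are at most $(4T+1)^{4B}$ transcripts with at most $4B$ bits, since each bit is described by its round, its exchange and its value. So the probability that the broadcast has at most $4B$ bits and the second team matches $r$ leaves is at most
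$$(4T+1)^{4B}\,2^{5B}\,(nT2^{-h})^{B/6}\le1/8.$$
By Markov's inequality, the broadcast exceeds $4B$ bits with probability at most $1/4$. Thus, with probability at least $1/2$, the unsolved groups carry at least half of $\sum_be_b$. ∎

## E Dependency on the Smoothness Assumption

Several of the cited analyses use diagonal smoothness, a weaker condition than Assumption 6.1:
$$\sum_j\frac{(\partial_jf_i(x)-\partial_jf_i(y))^2}{L_j}\le\sum_jL_j(x_j-y_j)^2.\tag{14}$$
By diagonal dominance, our hard instances satisfy (14). So Theorem 6.4 holds for this class as well.

**Unknown profile:** The proof of Theorem 6.3 used Assumption 6.1 only through (5) and the bound $\ell_j\le\alpha L_j$. Under (14), Cauchy–Schwarz still gives (5), and it gives $\sum_j\ell_j\le\alpha\|L\|_1$. Applying Hölder's inequality to (7) then proves Theorem 6.3 with $\|L\|_1\|\sigma\|_1^2$ in place of $S$ and $d\|L\|_1$ in place of $\Lambda$. So AW-Sign still matches the known uncompressed adaptive rates, up to logarithms.

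**Known profile:** The rate $\epsilon_1+\epsilon_2+\epsilon_3$ remains attainable. Assume (4), and keep $\alpha$, $\theta$ and $\lambda$. Let $w_j\in W$ minimize $\alpha L_jw+\sigma_j/\sqrt{nw}+\theta/w$, and call the minimum $e_j$. As in (8), $\sum_je_j\lesssim\epsilon$.

Repeat the following step $T$ times. Draw $w\in W$ with probability $1/(2w)$, and do nothing with the remaining probability. Sample for $w$ rounds at the current point, poll the coordinates with $w_j=w$, and move them by $-\alpha w\operatorname{sign}(m_j)$.

The gradient stays below $2\epsilon T^2$ in $\ell_1$ norm, so by Chebyshev's inequality each poll is decoded correctly with probability at least $3/4$. By the descent inequality for (14), each step decreases $f$ in expectation by at least
$$\frac\alpha2\Big(\frac12\|\nabla f\|_1-2\sum_je_j\Big).$$
The average expected gradient norm is therefore $O(\epsilon)$. In expectation the method uses $T|W|/2$ rounds and $\frac T2\sum_j1/w_j\lesssim T\epsilon/\theta=B$ polls.

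We leave open whether this rate can be attained under (14) without knowing the profile.
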